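\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\title{Identifiability in multi-target detection\\ from a single quadratic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal from one long, noisy measurement that holds
many copies of it, when the positions of the copies, their density and the noise
level are all unknown. Bendory, Boumal, Leeb, Levin and Singer proved that
autocorrelations up to order three identify the signal, the density and the noise
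level, under non-degeneracy assumptions, in a well-separated model and in a
Poisson model. We give one short proof for both models. The noise variance is the
smaller root of an explicit quadratic with observable coefficients, and once it is
known, the signal and the density are ratios. The argument needs no genericity: it
applies to every nonzero signal (up to translation) at every density.
\end{abstract}

\section{Introduction}

In the homogeneous \emph{multi-target detection} problem, an unknown signal
$x\in\R^L$ is planted repeatedly in a measurement $y\in\R^N$:
\begin{equation}\label{eq:model}
 y[i]=\sum_{p=0}^{N-L}s[p]\,x[i-p]+\varepsilon[i],
 \qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N).
\end{equation}
Here $s[p]$ is the number of copies that begin at position $p$, the noise is
independent of $s$, and all vectors are indexed from zero and extended by zeros.
The problem was introduced in~\cite{mtd,toward} as an idealization of
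cryo-electron microscopy with particles too faint to be located. The aim is
therefore to find $x$ without finding $s$.

The central theoretical result of Bendory et al.~\cite{mtd} says that this is
possible. The first three autocorrelations of $y$ determine $x$, the density
$\gamma$ of its copies, and $\sigma$ in each of the following cases:
\begin{itemize}
\item the copies are well separated, $L\ge3$, and either $x$ is generic, or $x$
has nonzero mean and $\gamma>1/4$ \cite[Corollary~4.4]{mtd};
\item the copies follow a Poisson model and $x$ is generic
\cite[Proposition~4.5]{mtd}.
\end{itemize}
Corollary~\ref{cor:main} below contains both statements. It asks only that
$x\ne0$ and, in the well-separated model, that $L\ge2$. Its proof is
self-contained.

The idea is to form two observable numbers $P$ and $Q$, neither of which can be
smaller than $\sigma^2$, such that the product $(P-\sigma^2)(Q-\sigma^2)$ is
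observable as well. Two nonnegative numbers are determined by their difference and
their product, and this gives $\sigma^2$.

\subsection*{Models for target distribution}

We use the two models of~\cite{mtd}. In both, $\gamma>0$, and $\beta=\gamma/L$ is
the number of copies per entry of $y$.

\paragraph{The well-separated model.}
The vector $s$ is binary, its ones are at least $2L-1$ apart, and the last copy
ends at least $L-1$ entries before $y$ does. We regard $s$ as fixed (if it is
random, condition on it) and assume that $\frac1N\sum_ps[p]\to\beta$ as
$N\to\infty$. The intervals of length $2L-1$ that begin at the ones of $s$ are
disjoint and lie inside the measurement. Hence
\begin{equation}\label{eq:packing}
 (2L-1)\beta\le1 .
\end{equation}

\paragraph{The Poisson model.}
The entries of $s$ are independent Poisson variables of mean $\beta$. Copies may
overlap, and $\beta$ may be arbitrarily large.

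\section{Connection with earlier work}

The guarantee for the well-separated model first appeared in the preprint version
of~\cite{toward}. The proof in~\cite[Appendix~D]{mtd} builds five auxiliary
observables, eliminates $\sigma^2$ in two ways to reach two quadratic equations
for $\beta$, and then shows that these equations are not proportional. The last
step is the source of the assumptions that $x$ is generic or $\gamma>1/4$. The
Poisson model is treated by a separate argument. Later analyses such
as~\cite{lan,balanov,little} take the noise variance or covariance as known, and
we are not aware of a different proof for the case where $\gamma$ and $\sigma$ are
both unknown.

Several of our ingredients are borrowed. Sums of autocorrelations over one shift,
including the sums $r_0$ and $r_1$ below, occur in~\cite[Appendices~C--E]{mtd}.
Reading a signal from its extreme shift is~\cite[Proposition~4.1]{mtd}, and it is
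a variant of Giannakis's formula for moving-average
systems~\cite{giannakis,mendel}. Appendix~\ref{app:poisson} is the standard
computation of the cumulants of a linear process; see~\cite{mendel}. Finally, an
unknown variance is characterized as a smallest root, or a smallest eigenvalue, in
the theory of Gaussian mixtures~\cite{lindsay,hsu}.

Our contribution is the observation that the \emph{difference} $r_0-r_1$ leads to
a quadratic that factors, and that~\eqref{eq:packing} fixes the signs of the
factors. This replaces the second equation, the test of proportionality, the
exceptional signals and the separate argument for the Poisson model.

\section{Autocorrelation analysis}\label{sec:ac}

For $q=1,2,3$, the autocorrelations of the signal and of the measurement are
\begin{align*}
 a_x^q[\ell_1,\dots,\ell_{q-1}]
   &=\frac1L\sum_{i\in\Z}x[i]\,x[i+\ell_1]\cdots x[i+\ell_{q-1}],\\
 a_y^q[\ell_1,\dots,\ell_{q-1}]
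   &=\lim_{N\to\infty}\frac1N\,\E\sum_{i\in\Z}y[i]\,y[i+\ell_1]\cdots y[i+\ell_{q-1}].
\end{align*}
The limit serves only to discard edge effects, which the formulas of~\cite{mtd}
also omit. Call a tuple of shifts \emph{short} if
$0,\ell_1,\dots,\ell_{q-1}$ differ pairwise by at most $L-1$. At all other shifts,
$a_x^q$ vanishes. The data are the entries of $a_y^q$ at short shifts. These are
the same data as the entries with shifts in $0,\dots,L-1$, because
$a_y^2[\ell]=a_y^2[-\ell]$ and $a_y^3[\ell,m]=a_y^3[m,\ell]=a_y^3[\ell-m,-m]$.

Write $\mu=a_y^1$ and $S=\sum_ix[i]$, and set
\[
 c_2[\ell]=\beta\sum_ix[i]x[i+\ell],\qquad
 c_3[\ell,m]=\beta\sum_ix[i]x[i+\ell]x[i+m],
\]
so that $c_q=\gamma a_x^q$. In each model we specify observable arrays $b_2,b_3$
and a constant $\eta\in\{0,1\}$ such that, at short shifts,
\begin{equation}\label{eq:moments}
\begin{aligned}
 \mu&=\beta S,\\
 b_2[\ell]&=c_2[\ell]+\sigma^2\delta[\ell],\\
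 b_3[\ell,m]&=c_3[\ell,m]+\eta\mu\sigma^2\big(\delta[\ell]+\delta[m]+\delta[\ell-m]\big).
\end{aligned}
\end{equation}
Here $\delta$ is the Kronecker delta, and we set $b_2[\ell]=0$ for $|\ell|\ge L$.
These relations are equivalent to those in~\cite[Section~3]{mtd}. We derive them
in Appendices~\ref{app:separated} and~\ref{app:poisson}.

\paragraph{Under the well-separated model,} take $\eta=1$, $b_2=a_y^2$ and
$b_3=a_y^3$.

\paragraph{Under the Poisson model,} take $\eta=0$ and the centered
autocorrelations
\begin{equation}\label{eq:centered}
\begin{aligned}
 b_2[\ell]&=a_y^2[\ell]-\mu^2,\\
 b_3[\ell,m]&=a_y^3[\ell,m]-\mu\big(b_2[\ell]+b_2[m]+b_2[\ell-m]\big)-\mu^3 .
\end{aligned}
\end{equation}

With $w=\eta(2L-1)$, both models satisfy
\begin{equation}\label{eq:w}
 w\beta\le1,
\end{equation}
by~\eqref{eq:packing} in the first case and because $w=0$ in the second. From now
on we use only~\eqref{eq:moments} and~\eqref{eq:w}.

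\section{Theory}

We first explain why it suffices to find the noise level. Let $x\neq0$, and let
$p$ and $p+n$ be the positions of its first and last nonzero entries. The product
$x[i]x[i+\ell]$ vanishes for all $i$ if $\ell>n$, and for all $i\ne p$ if
$\ell=n$. Thus $n$ is the largest shift with $c_2[n]\ne0$, and
\[
 c_2[n]=\beta x[p]x[p+n],\qquad c_3[n,k]=\beta x[p]x[p+n]x[p+k].
\]
The unknown density cancels in the quotient, so that
\begin{equation}\label{eq:signal}
 x[p+k]=\frac{c_3[n,k]}{c_2[n]}\quad(0\le k\le n),
 \qquad \gamma=\frac{L\,c_2[0]}{\|x\|^2}.
\end{equation}
We have shown the following.

\begin{proposition}\label{prop:signal}
If $x\ne0$, then $c_2$ and $c_3$ determine $\gamma$, and they determine $x$ up to
translation.
\end{proposition}

Here ``up to translation'' refers to the unknown number $p$ of leading zeros. If
$x[0]x[L-1]\ne0$, as is the case for generic $x$, then $n=L-1$ forces $p=0$ and
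there is no ambiguity.

\subsection{Guarantees for both homogeneous models}

For $\ell=0,1$, let $r_\ell=\sum_{m=\ell-L+1}^{L-1}b_3[\ell,m]$ be the sum of row
$\ell$ of $b_3$ over the short shifts. Define three observables:
\begin{equation}\label{eq:PQR}
 P=\sum_{|\ell|<L}b_2[\ell]-w\mu^2,\qquad
 Q=b_2[0]-b_2[1],\qquad
 R=\mu\,(r_0-r_1-w\mu Q).
\end{equation}
They give the noise level in closed form, as we prove in Appendix~\ref{app:noise}.

\begin{proposition}\label{prop:noise}
Let $x\ne0$. Assume either the well-separated model with $L\ge2$, or the Poisson
model. Then
\begin{equation}\label{eq:factor}
 P\ge\sigma^2,\qquad Q>\sigma^2,\qquad (P-\sigma^2)(Q-\sigma^2)=R .
\end{equation}
Consequently, $\sigma^2$ is the smaller root of $(P-t)(Q-t)=R$:
\begin{equation}\label{eq:sigma}
 \sigma^2=\tfrac12\Big(P+Q-\sqrt{(P-Q)^2+4R}\Big).
\end{equation}
\end{proposition}

Once $\sigma^2$ is known, we subtract the noise terms in~\eqref{eq:moments} to
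obtain $c_2$ and $c_3$, and apply Proposition~\ref{prop:signal}. This yields the
main result.

\begin{corollary}\label{cor:main}
Assume either the well-separated model with $L\ge2$, or the Poisson model with
$L\ge1$. For every nonzero $x\in\R^L$, every density $\gamma>0$ allowed by the
model and every $\sigma\ge0$, the autocorrelations $a_y^1,a_y^2,a_y^3$ determine
$\sigma$ and $\gamma$ uniquely, and $x$ up to translation. If $x[0]x[L-1]\neq0$,
they determine $x$ itself. The parameters are given by~\eqref{eq:sigma}
and~\eqref{eq:signal}.
\end{corollary}

As an illustration, take the well-separated model with $x=(1,1,1)$, $\gamma=1/4$
and $\sigma=1$, a point at which the test in~\cite[Appendix~D]{mtd} is
inconclusive. Here $P=23/16$, $Q=13/12$ and $R=7/192$. The two roots are $1$ and
$73/48$, and the smaller one is $\sigma^2$.

The explicit relations of~\cite{mtd} also follow. Since $S=L\mu/\gamma$, the
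summation rules~\eqref{eq:sums} give
\[
 \sum_{|\ell|<L}b_2[\ell]-\sigma^2=\frac{L\mu^2}{\gamma}\quad\text{(both models)},
 \qquad
 \gamma\,r_1=L\mu\,b_2[1]\quad\text{(Poisson model)}.
\]
The first is Proposition~4.2 and equation~(4.4) of that paper. The second is its
equation~(4.3), after two misprints there are corrected (a factor $\gamma$ in the
numerator and the range of the second sum).

\subsection{Elementary limitations}

None of the qualifications in Corollary~\ref{cor:main} can be dropped. If $x=0$,
the data do not depend on $\gamma$. The signals $(1,2,0)$ and $(0,1,2)$ have equal
autocorrelations, so the translation ambiguity is unavoidable; the statements
of~\cite{mtd} must be read with the same proviso. In the well-separated model with
$L=1$, the triples $(x,\gamma,\sigma^2)=(1,1,2)$ and $(2,\frac12,1)$ both produce
the autocorrelations $1,3,7$.

On the other hand, the bound~\eqref{eq:w} is needed only for the true parameters,
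and not for competing solutions. Suppose that $x'\ne0$, $\sigma'$ and an arbitrary
$\gamma'>0$ solve~\eqref{eq:moments} with the same data. The proof of the last two
assertions in~\eqref{eq:factor} does not use~\eqref{eq:w}. Thus $\sigma'^2$ is a
root of the same quadratic and is smaller than $Q$. The roots are $\sigma^2$ and
$P+Q-\sigma^2\ge Q$, so $\sigma'=\sigma$, and Proposition~\ref{prop:signal}
applies as before.

\section{Summary}

Identifiability in homogeneous multi-target detection comes down to the
factorization~\eqref{eq:factor}. One factor is nonnegative because
well-separated copies must fit inside the measurement, and the other is a sum of
squares. The same calculation covers the Poisson model and has no exceptional
nonzero signals. The result concerns exact autocorrelations. The right-hand side
of~\eqref{eq:sigma} is smooth near the true data, because the two roots are
distinct, but~\eqref{eq:signal} is ill-conditioned when the end entries of $x$ are
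small, as already noted in~\cite{mtd}. We make no claim about statistical
efficiency or about the heterogeneous problem.

\appendix

\section{Autocorrelations in the well-separated model}\label{app:separated}

Let $u=y-\varepsilon$. The entries of $\varepsilon$ are independent, with vanishing
first and third moments. For $i,j,k$ inside the measurement we therefore have
$\E\,y[i]=u[i]$ and
\begin{align*}
 \E\,y[i]y[j]&=u[i]u[j]+\sigma^2\delta[i-j],\\
 \E\,y[i]y[j]y[k]&=u[i]u[j]u[k]
   +\sigma^2\big(u[i]\delta[j-k]+u[j]\delta[i-k]+u[k]\delta[i-j]\big).
\end{align*}
Put $j=i+\ell$ and $k=i+m$, with short shifts. Positions covered by different
copies are at least $L$ apart, so at most one copy meets $\{i,j,k\}$. Hence
\[
 u[i]u[j]u[k]=\sum_ps[p]\,x[i-p]x[j-p]x[k-p],
\]
and likewise for two factors. Now average over $i$ and let $N\to\infty$; the
boundedly many indices near the two ends do not affect the limit. Since
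$\frac1N\sum_ps[p]\to\beta$, the averages of $u[i]u[j]$ and $u[i]u[j]u[k]$ tend to
$c_2[\ell]$ and $c_3[\ell,m]$, and those of $u[i]$, $u[j]$ and $u[k]$ tend to
$\beta S$. This is~\eqref{eq:moments} with $\eta=1$.

\section{Autocorrelations in the Poisson model}\label{app:poisson}

For $L-1\le i\le N-L$ we have $\E\,y[i]=\beta S$. Thus $\mu=\beta S$ and
\[
 y[i]-\mu=\sum_p(s[p]-\beta)\,x[i-p]+\varepsilon[i].
\]
The variables $s[p]-\beta$ and $\varepsilon[i]$ are independent and centered, so a
product of two or three of them has mean zero unless all its factors are the same
variable. The second and third moments of $s[p]-\beta$ both equal $\beta$, and
those of $\varepsilon[i]$ are $\sigma^2$ and $0$. Away from the two ends,
therefore,
\begin{align*}
 \E\,(y[i]-\mu)(y[i+\ell]-\mu)&=c_2[\ell]+\sigma^2\delta[\ell],\\
 \E\,(y[i]-\mu)(y[i+\ell]-\mu)(y[i+m]-\mu)&=c_3[\ell,m].
\end{align*}
Expanding the products and averaging over $i$ identifies the left-hand sides with
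$b_2[\ell]$ and $b_3[\ell,m]$ in~\eqref{eq:centered}. This is~\eqref{eq:moments}
with $\eta=0$.

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Summing an entry of $x$ over all its shifts produces $S$. Hence
\begin{equation}\label{eq:sums}
 \sum_\ell c_2[\ell]=\mu S,\qquad \sum_mc_3[\ell,m]=S\,c_2[\ell],
\end{equation}
and only short shifts contribute to these sums. By~\eqref{eq:moments}
and~\eqref{eq:w},
\[
 P-\sigma^2=\mu(S-w\mu)=\beta S^2(1-w\beta)\ge0 .
\]
Next, a nonzero, finitely supported sequence is not constant, so
\[
 Q-\sigma^2=c_2[0]-c_2[1]=\frac\beta2\sum_{i\in\Z}\big(x[i+1]-x[i]\big)^2>0 .
\]
When $L\ge2$, the term $\delta[\ell]+\delta[m]+\delta[\ell-m]$
in~\eqref{eq:moments} sums to $2L+1$ along row $0$ and to $2$ along row $1$. When
$\eta=0$, it is absent. In either case~\eqref{eq:sums} gives
\[
 r_0-r_1=S\,(Q-\sigma^2)+w\mu\sigma^2 .
\]
Subtract $w\mu Q$ and multiply by $\mu$:
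\[
 R=\mu(S-w\mu)(Q-\sigma^2)=(P-\sigma^2)(Q-\sigma^2).
\]
This proves~\eqref{eq:factor}. The roots of $(P-t)(Q-t)=R$ add up to $P+Q$, so the
root other than $\sigma^2$ is $P+Q-\sigma^2>\sigma^2$, and~\eqref{eq:sigma}
follows. \qed

\end{document}
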